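# Online Dispatch of Display Advertising When Preferences Are Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who collects advertisers' preferences over $M$ categories of impressions ahead of time faces only one unknown, the supply. We ask how much of the offline optimal surplus this seller can guarantee in real time, when impressions are divisible, supply is arbitrary, and valuations share a common concave shape. The answer depends on that shape. (1) For power valuations $u^\gamma$ with fixed $0<\gamma<1$, the best guarantee is $\gamma^\gamma+\Theta(1/\ln^2M)$. Without advance knowledge it is only $\gamma^\gamma+O(M^{-2/3})$. (2) For a fixed bounded valuation with finite slope at zero, such as CARA, advance knowledge adds at most $\exp(-\Omega(\sqrt{\ln M}))$. In particular, a known list of quasi-polynomially many types forces online matching to within $\varepsilon$ of $1-1/e$, whereas the classical instance has exponentially many in $1/\varepsilon$. (3) For equally weighted logarithmic valuations, the best guarantee for the geometric mean is $M^{-\Theta(1)}$. The main tools are a dispatching rule built from single-category contracts and a family of markets built from combinatorial designs.

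Keywords: display advertising, online allocation, combinatorial designs

## 1 Introduction

Display advertising is often planned before the audience arrives. Advertisers state which categories of impressions they want and how they would trade one for another. The impressions appear later, in uncertain numbers, and each must be assigned at once.

Rui, Liu and Whinston (2012) organize such a market in two stages. The seller first gathers all preferences and computes the optimal allocation for every possible supply. A dispatcher then tries to reach that allocation as impressions arrive. With one category this works perfectly, because each agent's optimal quantity increases with supply (their Corollary 1). With several categories they offer a heuristic dispatcher, and they suggest keeping the number of categories down by aggregation (their Section 7).

This raises a question. *How well can a dispatcher do if it knows all preferences over $M$ categories and nothing about supply?*

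The theory of online matching gives the answer when preferences are revealed only on arrival and categories are unlimited. Its hard instances, however, keep presenting impressions wanted by a fresh random set of advertisers. In the two-stage market every such set must be announced beforehand. Announcing all of them takes exponentially many categories, so these instances say little about a given $M$.

We obtain three results for valuations of a common shape.

- **Power valuations.** For $Q(u)=u^\gamma$, the classical guarantee is $\gamma^\gamma$. Advance knowledge raises it by exactly order $1/\ln^2M$, whatever the number of advertisers. A dispatcher who knows only that there are $M$ categories gains $O(M^{-2/3})$.
- **Bounded valuations with a finite dropout price.** Here the gain is at most $\exp(-\Omega(\sqrt{\ln M}))$, which is smaller than every power of $1/\ln M$. This class includes budgets and the CARA valuations used by Rui et al.
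- **Logarithmic valuations.** With equal weights, the guaranteed fraction of the optimal geometric mean lies between $1/M$ and $\sqrt2\,M^{-0.315}$.

Section 2 reviews related work and Section 3 states the model. Section 4 constructs hard markets with few categories. Sections 5, 6 and 7 treat bounded, power and logarithmic valuations, and Section 8 concludes. All proofs are in Appendix A.

## 2 Related Literature

**Online Matching with Concave Returns.** Karp et al. (1990) established the ratio $1-1/e$ for online matching, and Mehta et al. (2007) extended it to budgets and small bids. The closest work to ours is Devanur and Jain (2012), who determined the optimal ratio for general concave valuations, including $\gamma^\gamma$ for powers. Eghbali and Fazel (2016) view such algorithms as greedy maximization of a modified valuation. Our Lemma 1 is the standard inequality of this approach. Our Lemma 3 is a discrete form of the Devanur–Jain guarantee, which we prove because we need its error term. These papers do not consider a list of categories announced in advance.

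**Advance Information.** Feldman et al. (2009) beat $1-1/e$ when types are drawn independently from a known distribution, and Feng and Niazadeh (2021) do so when the number of batches is bounded. We restrict neither the distribution nor the number of arrivals. Our information structure resembles that of online set cover (Alon et al., 2009), where the set system is known and the requests are not. For geometric and other means, Banerjee et al. (2022) and Barman et al. (2022) use predictions or normalizations of each agent's total value. That is information about supply, which our dispatcher lacks. Kroer et al. (2019) study the offline cost of merging items.

**Designs and Finite Inequalities.** We borrow nearly disjoint coordinate sets from Nisan and Wigderson (1994). The counting behind our category lists is the one used for extractors by Trevisan (2001) and Raz et al. (2002). Kapralov (2013) combined the triangular matching instance with nearly orthogonal vectors for a different purpose, bounding memory. Corrections of order $\pi^2/\ln^2$ and the tangent profile in Section 6 are familiar from finite sections of Hardy-type inequalities (de Bruijn, 1963; Wilf, 1970). To our knowledge, neither tool has been used to find how online guarantees depend on the number of known categories.

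## 3 Model Setup

There are $N$ agents and at most $M$ categories. Agent $i$ has a coefficient $\alpha_{im}\ge0$ for category $m$. An allocation $x$ gives her the *effective quantity* $u_i=\sum_m\alpha_{im}x_{im}$, which she values at $V_iQ(u_i)$ with $V_i>0$. Except in Section 7, $Q$ is continuous, concave and nondecreasing, and $Q(0)=0$. Primes on concave functions denote right derivatives.

In each period $t=1,\dots,T$, a nonnegative vector of divisible impressions arrives and is allocated irrevocably. The dispatcher knows neither $T$ nor future arrivals. Let $u_i(t)$ be the effective quantity accumulated by the end of period $t$. The surplus is $S=\sum_iV_iQ(u_i(T))$, and $S^*$ is the largest surplus obtainable offline from the same total supply. A dispatcher has *guarantee* $c$ if $S\ge cS^*$ on every supply path.

**Definition 1.** A dispatcher is *informed* if it knows $Q$, $V$ and $\alpha$ from the start. It is *uninformed* if it learns the coefficients of a category only when that category first arrives.

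We study three suprema of guarantees, each required to hold for any number of agents:

- $c_M(Q)$, for informed dispatchers in all markets with at most $M$ categories;
- $c_M^{\mathrm{un}}(Q)$, for uninformed dispatchers in those markets;
- $c_\infty(Q)$, for uninformed dispatchers with no bound on the number of categories.

Thus $c_\infty\le c^{\mathrm{un}}_M\le c_M$. Randomization does not help, since by concavity a dispatcher does at least as well by delivering its expected allocation. A common shape still allows different absolute risk tolerances, through the scale of the coefficients.

Our dispatchers in Sections 5 and 6 solve one ordinary allocation problem per period, with modified valuations. We analyze them with the following inequality.

**Lemma 1.** *Let each $U_i$ be continuous, concave and nondecreasing. Suppose the supply of period $t$ is allocated to maximize $\sum_iU_i(u_i(t))$. If another allocation of that supply gives effective quantities $d_i$, then, with $\infty\cdot0=0$,*
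$$\sum_iU_i'(u_i(t))\,d_i\le\sum_i\big[U_i(u_i(t))-U_i(u_i(t-1))\big].$$

## 4 Hard Markets with Few Categories

### 4.1 A Motivating Example

In the classical instance, $b$ agents have $Q(u)=\min(u,1)$. Each period brings one unit wanted by all active agents, after which a random active agent exits. The offline optimum gives each unit to the agent about to exit. A dispatcher cannot identify that agent and obtains at most a fraction $1-1/e+O(1/b)$. Every nonempty set of agents may be the active set, so $M=2^b-1$. This shows only that $c_M\le1-1/e+O(1/\ln M)$.

To save categories, we want groups of agents whose past exits have a short description but whose next exits are independent.

**Example 1.** Write $[s]=\{1,\dots,s\}$, and let the agents be the points $(x_1,x_2,x_3)\in[s]^3$. In period 1, one coin for each value of $(x_1,x_2)$ decides who exits. Period 2 uses $(x_2,x_3)$, and period 3 uses $(x_1,x_3)$.

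In period 3, consider the $s^2$ agents with a given $x_2$. Their next exits depend on $s^2$ independent coins. Their past exits depend on only $2s$ coins. Hence $2^{2s}$ categories describe all their possible active sets, in place of $2^{s^2}$.

### 4.2 Design Markets

Fix an alphabet size $s$, a finite set $J$ of coordinates, and $k$-element subsets $A_1,\dots,A_T$ of $J$. Fix also a probability $0<\theta<1$ and an integer $h\ge1$. The agents are the $N=s^{|J|}$ points of $[s]^J$, all with weight one.

A *cell of period $t$* is a set of agents obtained by fixing the coordinates in $A_t$. Cells of different periods count as distinct. A *block of period $t$* is obtained by fixing the coordinates outside $A_t$, and has $s^k$ agents.

A block of period $t$ meets $s^{|A_r\cap A_t|}$ cells of an earlier period $r$. If $A_r\cap A_t=\emptyset$, the one cell it meets contains it, and we call that cell *covering*. Otherwise we call the cells it meets *cutting*. Let $K$ be the largest number of cutting cells of any block.

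**Categories.** For each period, each block $B$, and each set $H$ of at most $h$ cutting cells of $B$, we announce one category. Its coefficient is one for agents in $B\setminus\bigcup H$ and zero for all others. The number of categories is at most
$$TN(K+1)^h.\tag{1}$$

**Supply.** Mark each cell independently with probability $\theta$. An agent *exits* in the first period in which her cell is marked, and is *active* up to and including that period. A block is *open* if none of its covering cells and at most $h$ of its cutting cells are marked. The active agents of an open block are exactly those who want one of the announced categories.

Let $\mu_B$ be $\theta$ times the number of active agents in $B$. Given numbers $f_1,\dots,f_T\ge0$, period $t$ brings $f_t\mu_B$ units of this category for each open block $B$.

Put $f_t=0$ for $t>T$ and $a_t=\theta(f_1+\dots+f_t)$. Let $\tau$ be geometric, with $\Pr(\tau=t)=\theta(1-\theta)^{t-1}$ for $t\ge1$. Finally, let
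$$\epsilon=\Pr\big(\mathrm{Binomial}(K,\theta)>h\big)\le(e\theta K/h)^h.$$

**Lemma 2.** *Suppose $Q'(a_1)<\infty$. Then:*

*(a) Every informed dispatcher has $\mathbb ES\le N\,\mathbb EQ(a_\tau)$.*

*(b) In period $t$, $\ \mathbb E\sum_{B\text{ open}}\mu_B\ge(1-\epsilon)N\Pr(\tau=t)$.*

*(c) Given the earlier marks, the number $Y_B$ of agents of $B$ who exit in period $t$ is binomial with mean $\mu_B$.*

Intuitively, the dispatcher cannot beat an equal split, which leaves an exiting agent with $a_t$. The offline optimum can give her about $f_t$, provided the blocks contain many active agents.

## 5 Online Allocation with Bounded Valuations

In this section $Q$ is bounded and $0<Q'(0)<\infty$. Define
$$\kappa_\theta=\inf_f\frac{\mathbb EQ(a_\tau)}{\mathbb EQ(f_\tau)},$$
where $f$ ranges over nonzero, nonnegative, finitely supported sequences. The next two lemmas show that this ratio can nearly be guaranteed without advance knowledge, and that it is nearly attained by a sequence of substantial value.

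**Lemma 3.** *$c_\infty(Q)\ge\kappa_\theta/(1+\theta)$.*

**Lemma 4.** *There is $v_Q>0$ such that, for all sufficiently small $\theta$, some sequence $f$ has $\mathbb EQ(f_\tau)\ge v_Q$ and $\mathbb EQ(a_\tau)\le(\kappa_\theta+\theta)\,\mathbb EQ(f_\tau)$.*

Using this sequence in a design market gives our first result.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. If $Q$ is bounded and $0<Q'(0)<\infty$, then for some constant $C_Q$ and all $M$,*
$$c_\infty(Q)\le c_M(Q)\le c_\infty(Q)+C_Q\,e^{-c\sqrt{\ln M}}.$$

The hard markets have equal weights and coefficients in $\{0,1\}$. The construction therefore also applies to ordinary online matching, where the type of an arriving vertex is its set of neighbors.

**Corollary 1.** *For $0<\varepsilon<1/2$, there is a set of offline vertices and a list of $\exp(O(\ln^2(1/\varepsilon)))$ types such that no randomized online matching algorithm, even knowing the list, is $(1-1/e+\varepsilon)$-competitive on all sequences of these types.*

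## 6 Online Allocation with Power Valuations

Now let $Q(u)=u^\gamma$ with $0<\gamma<1$, so that relative risk aversion is constant. Implied constants in this section may depend on $\gamma$. We absorb the weights $V_i$ into the coefficients and write
$$q=\frac{\gamma}{1-\gamma},\qquad\Lambda=2\pi^2\gamma(1-\gamma).$$

### 6.1 A Dispatcher Based on Single-Category Contracts

Discard categories that nobody wants and agents who want nothing. If category $m$ were the only one, the optimal contract would give agent $i$ the fixed share $\sigma_{im}$ below. We call the average $\sigma_i$ her *reference share*:
$$\sigma_{im}=\frac{\alpha_{im}^q}{\sum_j\alpha_{jm}^q},\qquad\sigma_i=\frac1M\sum_m\sigma_{im}.$$

Under any nearly greedy rule, an agent's share of the surplus cannot exceed her reference share by a factor much above $M$. Agents far below their reference shares contribute little. On a logarithmic scale, the agents who matter thus lie in a known interval of length about $\ln M$. Our dispatcher slightly favors those in the upper half of this interval.

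**Algorithm 1** Informed Dispatch

*Input:* the reference shares and a parameter $0<\omega<\pi$.

*Steps:*

1. Choose $\zeta>0$ with $\omega(\frac12+\zeta)<\frac\pi2$. Fix a bounded $C^2$ function $\Phi$ on $\mathbb R$, with bounded first and second derivatives, such that
$$\Phi(r)=2(1-\gamma)\,\omega\tan\big(\omega(r-\tfrac12)\big)\quad\text{for }-\zeta\le r\le1+\zeta.$$
2. Put $n=\ln M$ and $\phi(z)=\Phi(z/n)/n$. For $R>0$, define
$$U_i(u;R)=\int_0^{u^\gamma}\exp\Big(\phi\Big(\ln\frac{v}{\sigma_iR}\Big)\Big)\,dv.$$
3. In each period with nonzero supply, choose a number $S_t$ and an allocation such that the allocation maximizes $\sum_iU_i(u_i(t);S_t)$ and $S_t=\sum_iu_i(t)^\gamma$.

**Proposition 2.** *For fixed $\gamma$ and $\omega$ and large $M$, Algorithm 1 is well defined. In every market with at most $M$ categories it has guarantee*
$$\gamma^\gamma\Big(1+\frac{2\omega^2\gamma(1-\gamma)}{\ln^2M}-O\Big(\frac1{\ln^3M}\Big)\Big).$$

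### 6.2 The Best Guarantee

To bound all dispatchers, we need design markets in which the active population shrinks by a large factor $e^n$ in very small steps.

**Lemma 5.** *Consider a design market with $\theta=1-e^{-\delta}$ and $n=T\delta$, in which each $A_t$ meets at most $I$ earlier sets. Suppose $n$ is large and*
$$\mathcal E=\frac{\ln n}{n^3}+\delta+\epsilon+\frac{e^{\delta I}}{\delta s^k}$$
*is small. Then no informed dispatcher has a guarantee above $\gamma^\gamma\big(1+\Lambda/n^2+O(\mathcal E)\big)$.*

A design based on cubic polynomials makes $\mathcal E=o(n^{-2})$ with only $e^{O(n)}$ categories. This matches the order of Proposition 2.

**Proposition 3.** *Let $Q(u)=u^\gamma$ with $0<\gamma<1$ fixed.*

*(a) As $M\to\infty$,*
$$\frac{\Lambda-o(1)}{\ln^2M}\le\frac{c_M(Q)}{\gamma^\gamma}-1\le\frac{576\Lambda+o(1)}{\ln^2M}.$$

*(b) $\gamma^\gamma=c_\infty(Q)\le c^{\mathrm{un}}_M(Q)\le\gamma^\gamma+O(M^{-2/3})$.*

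*(c) In markets with $N$ agents and any number of categories, the best guarantee, informed or not, is $\gamma^\gamma\big(1+(\Lambda+o(1))/\ln^2N\big)$ as $N\to\infty$.*

Parts (a) and (b) show that nearly all of the gain over $\gamma^\gamma$ comes from knowing the categories, rather than from their being few. Parts (a) and (c) show that knowing $M$ categories is as valuable as facing only $M^{\Theta(1)}$ advertisers.

## 7 Online Allocation with Logarithmic Valuations

With $Q(u)=\ln u$ and equal weights, ratios of surplus are not meaningful. We instead compare the geometric mean $(\prod_iu_i)^{1/N}$ with its offline maximum. A guarantee of $c$ then says that the dispatcher does as well as an offline planner holding a fraction $c$ of the supply. Let $c_M(\ln)$ be the best informed guarantee.

**Proposition 4.** *For all $M$, $\ 1/M\le c_M(\ln)\le\sqrt2\,M^{-\frac12\log_32}$.*

The lower bound is an elementary property of equal division. The upper bound shows that knowing all preferences still leaves a polynomial loss. In contrast, knowing each agent's value for the total supply reduces the loss to a factor logarithmic in the number of agents (Banerjee et al., 2022).

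## 8 Summary and Future Research

We have examined what a dispatcher gains from collecting preferences before supply arrives. With power valuations, the gain is of exact order $1/\ln^2M$, and one reference share per agent is enough to obtain it. With bounded valuations and finite dropout prices, the gain vanishes much faster. With logarithmic valuations, the loss remains polynomial in $M$.

Several gaps remain. We have no matching lower bound for Proposition 1, so polynomially many types might suffice in Corollary 1. The constants in Proposition 3(a) and the exponents in Proposition 4 do not meet. The results concern worst-case markets and supply paths, and they do not estimate the gain in any particular market. It would also be useful to weigh the online benefit of having fewer categories against the offline cost of merging them.

## Appendix A

### Proof of Lemma 1

Write $u_i=u_i(t)$ and $\Delta_i=u_i(t)-u_i(t-1)$. Moving a fraction $r\in(0,1)$ of the way toward the other allocation gives agent $i$ the quantity $u_i-r\Delta_i+rd_i$. By concavity,
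$$U_i(u_i-r\Delta_i+rd_i)-U_i(u_i)\ge\big[U_i(u_i+rd_i)-U_i(u_i)\big]-r\big[U_i(u_i)-U_i(u_i-\Delta_i)\big].$$
By optimality, the left sides sum to at most zero. Divide by $r$ and let $r\downarrow0$. □

### Proof of Lemma 2

(a) Let $\tau_x$ be the exit period of agent $x$, with $\tau_x=T+1$ if she never exits. Let $d_{xt}$ be the effective quantity she receives in period $t$, which is zero after her exit. Concavity gives
$$Q(u_x(T))\le Q(a_{\tau_x})+Q'(a_{\tau_x})\sum_{t\le\min(\tau_x,T)}(d_{xt}-\theta f_t).$$
The active set and the allocation in period $t$ depend only on earlier marks. Given those marks, $Q'(a_{\tau_x})$ has the same mean $\lambda_t=\mathbb E[Q'(a_\tau)\mid\tau\ge t]\ge0$ for every active $x$. Therefore
$$\mathbb ES\le N\,\mathbb EQ(a_\tau)+\sum_{t\le T}\lambda_t\,\mathbb E\sum_{x\text{ active in }t}(d_{xt}-\theta f_t).$$
Supply is at most $\theta f_t$ per active agent, so each inner sum is nonpositive.

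(b) Condition on agent $x$ being active in period $t$. This says exactly that her earlier cells are unmarked, and these include all covering cells of her block. The other marks remain independent, so her block is open with probability at least $1-\epsilon$. Multiply by $\theta(1-\theta)^{t-1}$ and sum over $x$.

(c) The agents of a block of period $t$ lie in distinct cells of period $t$. □

### Proof of Lemma 3

Allowing also the zero sequence, define
$$\Psi(a)=\inf_f\mathbb E\big[Q(a+a_\tau)-\kappa_\theta Q(f_\tau)\big],\qquad U=\theta Q+(1-\theta)\Psi.$$
The function $\Psi$ is concave, nondecreasing and Lipschitz. By the definition of $\kappa_\theta$, we have $\Psi(0)=0$, so $\Psi\ge0$.

Restricting the infimum to sequences with $f_1=d$ gives
$$\Psi(a)\le U(a+\theta d)-\theta\kappa_\theta Q(d)\le U(a)+\theta d\,U'(a)-\theta\kappa_\theta Q(d).$$
Since $U-\Psi=\theta(Q-\Psi)$, it follows that
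$$\kappa_\theta Q(d)\le d\,U'(a)+Q(a)-\Psi(a)\quad\text{for all }a,d\ge0.\tag{2}$$

Let the dispatcher maximize $\sum_iV_iU(u_i(t))$ in each period. This needs no advance knowledge. Write $u_i=u_i(T)$, and let $u_i^*$ be the offline optimal quantities. Split the offline allocation among the periods and sum Lemma 1 over them. As $U'$ is nonincreasing,
$$\sum_iV_iU'(u_i)u_i^*\le\sum_iV_iU(u_i).$$
Now (2), with $a=u_i$ and $d=u_i^*$, gives
$$\kappa_\theta S^*\le\sum_iV_i\big[(1+\theta)Q(u_i)-\theta\Psi(u_i)\big]\le(1+\theta)S.\qquad\square$$

### Proof of Lemma 4

Rescale so that $Q'(0)=1$. Long truncations of the constant sequence $1$ show that $\kappa_\theta\le\mathbb EQ(\theta\tau)/Q(1)$. As $\theta\to0$, this ratio tends to $\mathbb EQ(Z)/Q(1)$, where $Z$ is exponential with mean one. The limit is below one by Jensen's inequality, because $Q$ is not affine. So there is $c_0<1$ such that $c:=\kappa_\theta+\theta\le c_0$ for small $\theta$.

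Let $G(f)=\mathbb E[cQ(f_\tau)-Q(a_\tau)]$. Among finitely supported sequences with $G(f)>0$, choose one whose last nonzero entry comes earliest. Its shift $\tilde f=(f_2,f_3,\dots)$ has $G(\tilde f)\le0$. Hence
$$0<G(f)-(1-\theta)G(\tilde f)=\theta cQ(f_1)-\mathbb E\big[Q(a_\tau)-Q(a_\tau-a_1)\big]\le a_1\big(c-\mathbb EQ'(a_\tau)\big).$$
Thus $\mathbb EQ'(a_\tau)<c_0$. Choose $u_0>0$ with $Q'(u_0)\ge(1+c_0)/2$. Then $\Pr(a_\tau\le u_0)\le2c_0/(1+c_0)$, and
$$\mathbb EQ(f_\tau)\ge\mathbb EQ(a_\tau)\ge Q(u_0)\frac{1-c_0}{1+c_0}=:v_Q.\qquad\square$$

### Proof of Proposition 1

Rescale so that $\sup Q=1$. For a large integer $j$, put
$$b=2^j,\quad\theta=1/b,\quad T=jb,\quad s=2,\quad k=4j,\quad h=16j,\quad J=[k]\times[k].$$

We choose the sets $A_t$ one at a time, each with one element in every row of $J$, as in Raz et al. (2002). A uniformly random such set $A$ has $\mathbb E\,2^{|A\cap A_r|}=(1+1/k)^k\le e$ for each earlier $A_r$. So some choice of $A_t$ has $\sum_{r<t}2^{|A_r\cap A_t|}\le eT$.

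It follows that $K\le eT$ and $\epsilon\le(e^2/16)^{16j}\le1/b$. By (1), there are at most $\exp(Cj^2)$ categories, for an absolute constant $C$.

Take $f$ from Lemma 4 and use its first $T$ entries. Truncation can only lower $a_t$, so Lemma 2(a) gives $\mathbb ES\le N(\kappa_\theta+\theta)\,\mathbb EQ(f_\tau)$, where the last expectation refers to the full sequence.

Offline, divide the supply of each open block equally among its exiting agents. By concavity, they obtain total value at least $Q(f_t)\min(Y_B,\mu_B)$. Each agent exits at most once, so these values add.

By Lemma 2(c), the conditional mean of $\min(Y_B,\mu_B)$ is at least $\mu_B-\sqrt{\mu_B}$. Each period has $N/b^4$ blocks, and $\mu_B\le b^3$. Lemma 2(b) therefore gives
$$\frac{\mathbb ES^*}N\ge\mathbb EQ(f_\tau)-\Pr(\tau>T)-\epsilon-Tb^{-5/2}\ge\mathbb EQ(f_\tau)-O(1/b).$$

Any guarantee is at most $\mathbb ES/\mathbb ES^*$. Since $\mathbb EQ(f_\tau)\ge v_Q$, this ratio is at most $\kappa_\theta+O_Q(1/b)$. By Lemma 3, it is at most $c_\infty(Q)+O_Q(2^{-j})$. Take $j=\lfloor\sqrt{(\ln M)/C}\rfloor$, and enlarge $C_Q$ to cover small $M$. □

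### Proof of Corollary 1

Use the preceding market with $Q(u)=\min(u,1)$ and $f_t=1$. Then
$$\mathbb ES/N\le\mathbb E\min(\tau/b,1)=1-(1-1/b)^b,\qquad\mathbb ES^*/N\ge1-O(1/b).$$

Replace each agent by $b$ offline vertices and multiply all supplies by $b$. The supplies become integers, and the number of types is unchanged. A maximum matching has size $bS^*$, by integrality of bipartite matching. The expected assignments of a randomized algorithm, divided by $b$, define a dispatcher. So its competitive ratio is at most $1-1/e+O(1/b)$. Take $b$ to be a sufficiently large power of two of order $1/\varepsilon$. □

### Proof of Proposition 2

Implied constants depend only on $\gamma$, $\omega$, $\zeta$ and $\Phi$. Uniformly on $\mathbb R$, we have $\phi=O(n^{-1})$, $\phi'=O(n^{-2})$ and $\phi''=O(n^{-3})$. Differentiating the tangent shows that
$$\gamma\phi'(z)-\frac q2\phi(z)^2=\rho:=\frac{2\omega^2\gamma(1-\gamma)}{n^2}\quad\text{for }-\zeta n\le z\le(1+\zeta)n.\tag{3}$$

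*The algorithm is well defined.* We have $U_i'(u;R)=\gamma u^{\gamma-1}e^{\phi(z)}$, where $z=\ln(u^\gamma/(\sigma_iR))$. For large $n$ this is strictly decreasing in $u$. So in each period the maximizing vector $u(R)$ is unique and continuous in $R$. Since $U_i$ is within a constant factor of $u^\gamma$, the sum $\sum_iu_i(R)^\gamma$ stays between two positive numbers as $R$ varies. The intermediate value theorem gives $S_t$.

We omit periods without supply and put $S_0=0$. Write $v_i(t)=u_i(t)^\gamma$ and $z_i(t)=\ln(v_i(t)/(\sigma_iS_t))$.

*Step 1: $z_i(t)\le n+1$.* Suppose $i$ receives some of category $m$ in period $t$, and $\alpha_{im}>0$. Optimality gives $\alpha_{jm}U_j'\le\alpha_{im}U_i'$ for every $j$ with $\alpha_{jm}>0$. Raising this to the power $-q$ gives
$$v_j\,e^{-q\phi(z_j)}\ge\frac{\sigma_{jm}}{\sigma_{im}}\,v_i\,e^{-q\phi(z_i)}.$$
Summing over $j$, we find $v_i\le e^{O(1/n)}\sigma_{im}S_t\le eM\sigma_iS_t$. In periods when $v_i$ does not grow, $z_i$ cannot increase.

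*Step 2: a bound on the optimum.* Let $\eta=\sup|\phi'|$ and $\ell_t=\ln(S_T/S_t)$. Define
$$\beta_i=\min_te^{-\eta\ell_t}U_i'(u_i(t);S_t),\qquad P_i=\sum_te^{-\eta\ell_t}\big[U_i(u_i(t);S_t)-U_i(u_i(t-1);S_t)\big].$$
Apply Lemma 1 to each period's part of the offline optimum $u^*$, multiply by $e^{-\eta\ell_t}$, and sum. This gives $\sum_i\beta_iu_i^*\le\sum_iP_i$. Agents with $u_i(T)=0$ have $\beta_i=\infty$ and hence $u_i^*=0$, so we ignore them.

Let period $t_i$ attain the minimum in $\beta_i$, and put
$$\hat v_i=v_i(t_i),\qquad\hat z_i=z_i(t_i),\qquad g_i=\phi(\hat z_i)-\eta\ell_{t_i}.$$
The weighted inequality of arithmetic and geometric means gives
$$(\gamma u_i^*)^\gamma=(\beta_iu_i^*)^\gamma\big(\hat v_ie^{-qg_i}\big)^{1-\gamma}\le\gamma\beta_iu_i^*+(1-\gamma)\hat v_ie^{-qg_i}.$$
Therefore
$$\gamma^\gamma S^*\le\sum_i\big[\gamma P_i+(1-\gamma)\hat v_ie^{-qg_i}\big].\tag{4}$$

*Step 3: one agent's term.* By the choice of $\eta$, the function $R\mapsto R^\eta\exp\big(\phi(\ln(v/(\sigma_iR)))\big)$ is nondecreasing. In the terms of $P_i$ with $t\le t_i$, we may thus replace $S_t$ by $S_{t_i}$, including in $\ell_t$. Substituting $v=\hat v_ie^{-r}$, these terms sum to at most
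$$\hat v_ie^{g_i}\int_0^\infty e^{\phi(\hat z_i-r)-\phi(\hat z_i)}e^{-r}\,dr=\hat v_ie^{g_i}\big(1-\phi'(\hat z_i)+O(n^{-3})\big).$$
The later terms contribute at most $\gamma e^{O(1/n)}(v_i(T)-\hat v_i)$ to $\gamma P_i$. For large $n$, this is at most $(1-\rho)(v_i(T)-\hat v_i)$.

Taylor's formula gives
$$\gamma e^g+(1-\gamma)e^{-qg}=1+\frac q2g^2+O\big(|g|^3e^{(1+q)|g|}\big).$$
With $\ell=\ell_{t_i}$, we also have
$$g_i^2=\phi(\hat z_i)^2+O\big(n^{-3}(1+\ell)^2\big),\qquad e^{g_i}\phi'(\hat z_i)=\phi'(\hat z_i)+O\big(n^{-3}(1+\ell)\big).$$
Once $(1+q)\eta\le1/4$, all these errors are $O(n^{-3}e^{\ell/2})$. So the $i$th term of (4) is at most
$$\hat v_i\Big[1+\frac q2\phi(\hat z_i)^2-\gamma\phi'(\hat z_i)+O\big(n^{-3}e^{\ell_{t_i}/2}\big)\Big]+(1-\rho)\big(v_i(T)-\hat v_i\big).$$

*Step 4: summation.* If $\hat z_i\ge-\zeta n$, then Step 1 and (3) show that the main part of the bracket equals $1-\rho$. For the other agents it is bounded, and $\hat v_i\le M^{-\zeta}\sigma_iS_T$. Since $\sum_i\sigma_i\le1$, their values $\hat v_i$ sum to $O(n^{-3})S_T$.

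Finally, $\ell_t$ is nonincreasing, so
$$\sum_i\hat v_ie^{\ell_{t_i}/2}\le\sum_t(S_t-S_{t-1})\sqrt{S_T/S_t}\le2S_T.$$
Thus (4) yields $\gamma^\gamma S^*\le(1-\rho+O(n^{-3}))S_T$. □

### Proof of Lemma 5

Put $\nu=\pi/(n+8)$. On $[0,n]$, define
$$y(r)=\sin^2\big(\nu(r+4)\big),\qquad\psi=y'/y,\qquad a(r)=\big(e^ry(r)\big)^{1/\gamma}.$$
Then $|\psi|\le1/2$ and $\psi'=O(1)$. So $a'=a(1+\psi)/\gamma$ is positive and has a bounded logarithmic derivative.

Choose $f$ so that $a_t=a(t\delta)$ for $1\le t\le T$. Then $f_t\ge[a(t\delta)-a((t-1)\delta)]/\delta$. Comparing sums with integrals gives
$$\mathbb E\,a_\tau^\gamma=(1+O(\delta))\int_0^ny+y(n),\qquad\mathbb E\,f_\tau^\gamma\ge(1-O(\delta))\,\gamma^{-\gamma}\int_0^ny\,(1+\psi)^\gamma.$$
Direct calculation gives $y(n)=O(n^{-2})$ and
$$\int y=\frac n2+O(1),\quad\int y\psi=0,\quad\int y\psi^2=2\nu^2n+O(\nu^2),\quad\int y|\psi|^3=O(\nu^2\ln n).$$
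Expanding $(1+\psi)^\gamma$ to second order, we obtain
$$\frac{\mathbb E\,a_\tau^\gamma}{\mathbb E\,f_\tau^\gamma}\le\gamma^\gamma\Big(1+\frac\Lambda{n^2}+O\Big(\frac{\ln n}{n^3}+\delta\Big)\Big).\tag{5}$$

Offline, again divide each open block's supply equally among its exiting agents. Their total value is $f_t^\gamma\mu_B^\gamma Y_B^{1-\gamma}$. Given the earlier marks, $\mathbb EY_B^2\le\mu_B^2+\mu_B$, and Hölder's inequality gives $\mu_B^{1+\gamma}\le\mathbb E[Y_B^{1-\gamma}]\,(\mathbb EY_B^2)^\gamma$. Hence
$$\mu_B^\gamma\,\mathbb E\big[Y_B^{1-\gamma}\big]\ge\mu_B\Big(\frac{\mu_B}{\mu_B+1}\Big)^\gamma\ge\mu_B-1.$$

A block of period $t$ has at least $t-1-I$ covering cells. So the expected number of open blocks is at most $Ns^{-k}(1-\theta)^{t-1}e^{\delta I}$. With Lemma 2(b), this gives
$$\mathbb ES^*\ge N\Big(1-\epsilon-\frac{e^{\delta I}}{\theta s^k}\Big)\mathbb E\,f_\tau^\gamma.$$
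Together with Lemma 2(a) and (5), this bounds $\mathbb ES/\mathbb ES^*$ as claimed. □

### Proof of Proposition 3

(a) The lower bound follows from Proposition 2, since $\omega$ can be arbitrarily close to $\pi$.

For the upper bound, let $p$ be a large prime, $k=12$ and $J=[12]\times\mathbb F_p$. Let the sets $A_t$ be the graphs, on the points $1,\dots,12$, of the $T=p^4$ polynomials of degree at most three. Two such sets share at most three elements. For $1\le j\le3$, at most $\binom{12}jp^{4-j}$ sets share exactly $j$ elements with a given one. Choose
$$s=\lceil p^{0.9}\rceil,\qquad n=\tfrac12p\ln s,\qquad\delta=n/p^4,\qquad h=\lceil p^{0.95}\rceil.$$

Then $K=O(p^3s)$, so $\theta K=O(s\ln s)$ and $\epsilon\le2^{-h}$ for large $p$. We may take $I=12p^3$, which gives $e^{\delta I}=s^6$ and
$$\frac{e^{\delta I}}{\delta s^k}=\frac1{\delta s^6}=O(p^{-2.4}).$$
Thus $\mathcal E=o(n^{-2})$. By (1), the logarithm of the number of categories is at most
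$$\ln T+12p\ln s+h\ln(K+1)=(24+o(1))\,n.$$
Take the largest prime for which this bound is at most $\ln M$. Ratios of consecutive primes tend to one, so $n=(1+o(1))(\ln M)/24$. Lemma 5 completes the proof.

(b) With $\phi\equiv0$, Algorithm 1 is the uninformed greedy rule. In (4) we then have $P_i=v_i(T)$, $g_i=0$ and $\hat v_i\le v_i(T)$. So $c_\infty(Q)\ge\gamma^\gamma$.

For the upper bound, use the design with one coordinate, $A_t=J$ for all $t$, and $h=K$. Each period has a single block, $\epsilon=0$, and $e^{\delta I}\le e^n$. Take $T=M$, $n=M^{1/3}$ and $s$ sufficiently large. Then $n^{-2}+\mathcal E=O(M^{-2/3})$.

Each supply path in Lemma 5 uses at most $M$ categories. An uninformed dispatcher can be run on these paths by calling the category of period $t$ "category $t$". The bound on $\mathbb ES/\mathbb ES^*$ therefore gives $c^{\mathrm{un}}_M(Q)\le\gamma^\gamma+O(M^{-2/3})$. Letting $M\to\infty$ shows that $c_\infty(Q)=\gamma^\gamma$.

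(c) Run Algorithm 1 with $\sigma_i=1/N$ and $n=\ln N$. It is then uninformed, and the conclusion of Step 1 holds because $v_i(t)\le S_t$. The rest of the proof of Proposition 2 applies with $N$ in place of $M$.

For the upper bound, use the one-coordinate design with $s=N$, $n=\lfloor\ln N-6\ln\ln N\rfloor$ and $\delta=n^{-3}$. Then $\mathcal E=o(n^{-2})$, and Lemma 5 applies. □

### Proof of Proposition 4

*Lower bound.* Give every agent a share $1/N$ of each arrival, and let $w$ be the total supply. We may assume that the optimal allocation $x^*$ has all $u_i^*>0$.

The first-order conditions give prices $\lambda_m\ge0$ with $\alpha_{im}=\lambda_mu_i^*$ whenever $x_{im}^*>0$, and categories with positive prices are fully allocated. Hence $\sum_m\lambda_mx^*_{im}=1$ for each $i$, and the numbers $p_m=\lambda_mw_m/N$ sum to one.

Whenever $x_{im}^*>0$, we have $u_i\ge\alpha_{im}w_m/N=p_mu_i^*$. Averaging logarithms with the weights $\lambda_mx_{im}^*/N$ gives
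$$\frac1N\sum_i\ln\frac{u_i}{u_i^*}\ge\sum_mp_m\ln p_m\ge-\ln M.$$

*Upper bound.* Let $k=\lfloor\log_3M\rfloor$, and let the agents be the points of $\{0,1\}^k$. Announce one category for each of the $3^k$ subcubes, wanted with coefficient one by its members only.

Draw an independent fair bit $r(\xi)$ for every binary string $\xi$ of length less than $k$. Index the periods by $v\in\{0,1\}^k$ in lexicographic order, and write $v_{<j}$ for the first $j-1$ bits of $v$. Fix $L>1$. If $v$ is the $t$th string, its period brings $L^t$ units of the category
$$\{x:\ x_j=r(v_{<j})\text{ whenever }v_j=1\}.$$

The last period whose category agent $x$ wants is determined one bit at a time: $v_j=1$ exactly when $x_j=r(v_{<j})$. This is a bijection between agents and periods. Write $x(v)$ for the agent whose last period is $v$. Offline, she can receive that period's entire supply $L^t$.

Let $z(v)$ be the number of zeros in $v$. If $v_j=0$, the bit $r(v_{<j})$ affects only the supply of later periods. So, given everything seen through period $v$, the agent $x(v)$ is uniform among the $2^{z(v)}$ agents who want the current category. All earlier supply totals at most $L^t/(L-1)$. Hence her final quantity satisfies
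$$\mathbb E\big[u_{x(v)}/L^t\big]\le2^{-z(v)}+\frac1{L-1}.$$

By Jensen's inequality, any guarantee $c>0$ satisfies
$$\ln c\le2^{-k}\sum_v\ln\Big(2^{-z(v)}+\frac1{L-1}\Big).$$
The average of $z(v)$ is $k/2$. Letting $L\to\infty$ gives $c\le2^{-k/2}\le\sqrt2\,M^{-\frac12\log_32}$. □
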